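# Qudit Shadow Estimation in Every Local Dimension and the Power of a Few Magic Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an odd prime local dimension $d$, Mao, Yi, and Zhu bounded the ratio of the squared shadow norm to the squared Hilbert–Schmidt norm by $2d-1$ for Clifford measurements, and by $15/2$ when one magic gate is added. The qubit value is 3. We improve the second bound and extend the theory to every $d$. For prime $d\ge5$, one explicit single-qudit gate gives a ratio below $3+7/d$, whereas for many qudits no gate in the original circuit can beat $5-8/(d+1)$. For odd prime $d$, a bounded number of magic gates reaches the value 3 if and only if $d\not\equiv1 \pmod 3$, in which case ten $T$ gates produce an exact 3-design. For arbitrary $d$, the sharp Clifford constant is $\prod_{p|d}(2p-1)$. Two magic gates reduce it to at most 22, while one gate cannot reduce it to a universal constant. Here the Clifford group is built from the prime factors of $d$ and is the usual one when $d$ is square-free. For every other $d$, the usual group has an exponential overhead.

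---

*Introduction*—Classical shadows allow many expectation values of an unknown state to be estimated from one set of randomized measurements [1]. The qubit Clifford group is a 3-design [2], so the squared shadow norm of a traceless observable $\mathfrak O$ is at most $3\|\mathfrak O\|_2^2$. Qudit Clifford groups lack this property. It is therefore natural to ask what the constant becomes, and how many non-Clifford (magic) gates restore it.

Mao, Yi, and Zhu [3] studied both questions when the local dimension $d$ is an odd prime. They obtained the constant $2d-1$ for Clifford measurements. After adding $k$ diagonal $T$ gates, they obtained

$$
\tilde\gamma_{d,k}=\begin{cases}3+2^{k+1}(d-2)/d^k & d\not\equiv1 \pmod 3,\\[2pt] 3+\tfrac98\,4^k/d^{k-1} & d\equiv1\pmod 3.\end{cases}\tag{1}
$$

One gate thus gives $7-8/d$ or $15/2$, and no finite $k$ gives 3. The proofs appear in Ref. [4] and rest on the Clifford commutant of Gross, Nezami, and Walter [5]. Reference [4] also constructs exact 3-designs from a few Clifford orbits in certain dimensions, including $d=3$ (see also Ref. [6]).

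Later work reaches constant variance by other means. Anand *et al.* obtain weighted 3-designs in any dimension by projecting larger designs [7]. Yang, Chen, and Zhu minimize the number of measurement bases [8], and Yang and Zhu combine shallow qubit circuits with a modified reconstruction [9]. To our knowledge, Eq. (1) remains the best general bound for qudit Clifford circuits with a given number of magic gates, and no counterpart is known for general composite $d$.

In this Letter we show that a single magic gate achieves the optimal constant 3 in the limit of large prime $d$. We also determine the odd primes for which a bounded number of gates achieves 3 exactly. For arbitrary $d$, we find the sharp Clifford constant and show that two is the smallest number of magic gates giving a bound independent of $d$. All proofs are in the Supplemental Material (SM).

*Shadow estimation*—Consider $n$ qudits of dimension $d\ge2$, and let $D=d^n$. In each run a unitary $U$ drawn from an ensemble $\mathcal E$ acts on the state $\rho$, and the computational basis is measured. Let $\phi=U^\dagger|b\rangle\langle b|U$, with $U\sim\mathcal E$ and $b$ uniform, and let $\mathcal M(Y)=D\,\mathbb E[\phi\operatorname{tr}(\phi Y)]$. The standard unbiased estimator of $\operatorname{tr}(\rho\mathfrak O)$ is $\operatorname{tr}[\phi\mathcal M^{-1}(\mathfrak O)]$, evaluated at the observed outcome. Its second moment and the squared shadow norm are

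$$
\mathcal V(\rho,\mathfrak O)=D\,\mathbb E\Big[\operatorname{tr}(\rho\phi)\,\big|\operatorname{tr}[\phi\mathcal M^{-1}(\mathfrak O)]\big|^2\Big],\qquad \|\mathfrak O\|_{\rm sh}^2=\max_\rho\mathcal V(\rho,\mathfrak O).\tag{2}
$$

Let $\Gamma(\mathcal E)$ be the maximum of $\|\mathfrak O\|_{\rm sh}^2/\|\mathfrak O\|_2^2$ over nonzero traceless $\mathfrak O$, with $\Gamma=\infty$ if $\mathcal M$ is singular. Then $N$ runs give a mean square error of at most $\Gamma\|\mathfrak O\|_2^2/N$. We write $\|\cdot\|$ for the operator norm.

*Shadow estimation based on global Clifford measurements*—Write $d=\prod_pd_p$ with $d_p=p^{m_p}$, where $p$ runs over the prime divisors of $d$. There are two natural Clifford groups (Appendix A). One is the usual group $\mathrm{Cl}(n,d)$ over $\mathbb Z_d$. The other is

$$
\mathrm{Cl}_\times(n,d)=\bigotimes_{p|d}\mathrm{Cl}(nm_p,p).
$$

They coincide when $d$ is square-free.

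**Theorem 1.** *Suppose $d\ge2$, $n\ge1$, and $\mathcal E=\mathrm{Cl}_\times(n,d)$. Then every operator $\mathfrak O$ satisfies*

$$
\|\mathfrak O\|_{\rm sh}^2\le\prod_{p|d}(2p-1)\,\|\mathfrak O\|_2^2,\tag{3}
$$

*and $\Gamma(\mathcal E)\to\prod_{p|d}(2p-1)$ as $n\to\infty$.*

This formula contains the constant 3 of Ref. [1] and the constant $2d-1$ of Ref. [3]. It holds even when the group is not a 2-design. In contrast, the usual Clifford group fails as soon as $d$ has a square factor.

**Theorem 2.** *Suppose $s^2\mid d$ with $s\ge2$, and $2t\le n$. Let $\mathcal E$ be any distribution over circuits made of gates in $\mathrm{Cl}(n,d)$ and at most $t$ other single-qudit gates. Then there is a traceless observable with $\|\mathfrak O\|_2^2=2$ for which every unbiased single-shot estimator has second moment at least $s^{n-2t}$ on some state.*

Thus $\Gamma(\mathrm{Cl}(n,d))$ is bounded in $n$ if and only if $d$ is square-free. For $d=4,8,9,12,\dots$, a bounded number of magic gates cannot repair the failure. The cause is a family of subspaces that all Clifford unitaries permute, as in the monomial representation of Ref. [10].

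*The power of magic gates in shadow estimation*—From now on, Clifford unitaries are elements of $\mathrm{Cl}_\times(n,d)$. A *$t$-gate ensemble* consists of unitaries $U=VC$, where $C$ is a uniformly random Clifford unitary. The circuit $V$, which may be random but is independent of $C$, contains Clifford gates and at most $t$ arbitrary single-qudit gates. No ancillas are used. The best constant available for many qudits is

$$
\gamma(d,t)=\liminf_{n\to\infty}\ \inf_{t\text{-gate }\mathcal E}\Gamma(\mathcal E).
$$

In Ref. [3], each magic gate is followed by a Fourier gate and a measurement of the same qudit. With one gate, this architecture stays away from the qubit value for large $d$.

**Proposition 1.** *Suppose $d$ is prime and $\mathcal E$ is a 1-gate ensemble in which either $V$ acts on one qudit or the magic gate is diagonal. Then $\Gamma(\mathcal E)\ge5-8/(d+1)-o(1)$ as $n\to\infty$.*

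To pass this barrier, we measure the affected qudit jointly with a second one. Define $\mathcal B(L_1,\dots,L_t)$ by the following circuit:

1. Apply a random Clifford unitary.
2. Apply the single-qudit gate $L_i$ to qudit $2i-1$, for $i=1,\dots,t$.
3. Measure each pair $(2i-1,2i)$ in the Bell basis and the other qudits in the computational basis.

Bell measurements need only Clifford gates, so this is a $t$-gate ensemble. Each gate now contributes a two-qudit magic state, namely the Choi state of its inverse. For prime $d$ we use the inversion gate $J|x\rangle=|x^*\rangle$, where $x^*=1/x$ for nonzero $x\in\mathbb F_d$ and $0^*=0$.

**Theorem 3.** *Suppose $d\ge5$ is prime, $t\ge1$, $n>2t$, and $\mathcal E=\mathcal B(J,\dots,J)$ with $t$ gates. Then every traceless $\mathfrak O$ satisfies*

$$
\|\mathfrak O\|_{\rm sh}^2\le(1+\varepsilon_{d,t})\|\mathfrak O\|_2^2+2\|\mathfrak O\|^2,\qquad
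\varepsilon_{d,t}=\begin{cases}\dfrac{2d+14}{d^2}\Big(\dfrac4{d^2}\Big)^{t-1}& d\equiv2\pmod3,\\[8pt] \dfrac{6d+2}{d^2}\Big(\dfrac6{d^2}\Big)^{t-1}& d\equiv1\pmod3.\end{cases}\tag{4}
$$

*In particular, one gate gives $\Gamma(\mathcal E)<3+7/d$.*

Since $3+\varepsilon_{d,t}\le\tilde\gamma_{d,2t}$, half as many gates suffice to match Eq. (1). For $d\ge7$ and large $n$, one inversion gate outperforms every one-gate circuit of the original form. Note that $J$ is not a $T$ gate, so this comparison counts single-qudit operations rather than $T$ gates. The next construction uses only the $T$ gates of Ref. [3].

**Theorem 4.** *Suppose $d$ is an odd prime.*

*(a) If $d\not\equiv1\pmod3$ and $n\ge3$, the ensemble of Appendix B uses at most ten $T$ gates per circuit (four if $d=3$), and its states $\phi$ form an exact weighted 3-design. Hence $\|\mathfrak O\|_{\rm sh}^2\le\|\mathfrak O\|_2^2+2\|\mathfrak O\|^2$ for traceless $\mathfrak O$.*

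*(b) For every $t$ we have $\gamma(d,t)\ge3$, with strict inequality if $d\equiv1\pmod3$.*

So $\gamma(d,t)=3$ for some finite $t$ if and only if $d\not\equiv1\pmod3$. Part (b) also shows that the constant 3 in Theorem 3 is optimal.

Finally, we turn to arbitrary $d$. Define

$$
\Lambda_{d,k}=\prod_{p|d}\Big[1+(p-1)\big(d_p^{-k}+d_p^{-2k}\big)\Big].\tag{5}
$$

**Theorem 5.** *For every $d\ge2$ and $t\ge0$ we have $\gamma(d,t)\ge\Lambda_{d,2t}$. If $L_1,L_2$ are drawn independently from a single-qudit unitary 3-design, such as the Haar measure, then*

$$
\Gamma(\mathcal B(L_1))\le66\,\Lambda_{d,2}\quad(n\ge4),\qquad\qquad \Gamma(\mathcal B(L_1,L_2))\le22\quad(n\ge8).\tag{6}
$$

Thus $\gamma(d,1)$ equals $\Lambda_{d,2}$ up to a universal factor. By Mertens' theorem, $\Lambda_{d,2}=\mathcal O(\log\log d)$, and this order is attained when $d$ is the product of the first $r$ primes and $r\to\infty$. One gate therefore leaves a slowly diverging overhead, and the second gate removes it in every dimension.

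*Summary*—For large prime $d$, one magic gate lowers the constant to the optimal value 3. For odd prime $d$, a bounded number of gates reaches 3 exactly unless $d\equiv1\pmod3$. For general $d$, the sharp Clifford constant is $\prod_{p|d}(2p-1)$, and two magic gates are necessary and sufficient for a universal bound. The constants in Eq. (6) are not optimized. Apart from Theorem 2, our lower bounds concern the standard estimator, and we leave open how far other reconstructions, such as that of Ref. [9], can evade them.

## End Matter

*Appendix A: Weyl operators and Clifford groups*—Let $\omega_d=e^{2\pi i/d}$, $Z|x\rangle=\omega_d^x|x\rangle$, and $X|x\rangle=|x+1\rangle$ for $x\in\mathbb Z_d$. Weyl operators are tensor products of the operators $Z^zX^h$, with arbitrary phases. The group $\mathrm{Cl}(n,d)$ is their normalizer modulo phases.

To define $\mathrm{Cl}_\times(n,d)$, identify each qudit with $\bigotimes_p(\mathbb C^p)^{\otimes m_p}$ by relabeling its basis. The total space becomes $\bigotimes_p\mathcal H_p$, where $\mathcal H_p$ has dimension $D_p=d_p^n$ and carries the group $\mathrm{Cl}(nm_p,p)$. For square-free $d$, the Chinese remainder theorem identifies the two sets of Weyl operators, and hence the two Clifford groups.

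Except in Theorem 2, we use the Weyl operators of this factorization. The Bell basis consists of the states $(\mathbb I\otimes W)|\Phi\rangle$, where $W$ is a Weyl operator and $|\Phi\rangle=d^{-1/2}\sum_x|x,x\rangle$.

*Appendix B: Magic gates for exact 3-designs*—Let $\tilde\omega=\omega_d$ for prime $d\ge5$ and $\tilde\omega=\omega_9$ for $d=3$. The gates $\sum_x\tilde\omega^{cx^3}|x\rangle\langle x|$ with $d\nmid c$ are $T$ gates [3,11]. For a polynomial $f$, write $T_f=\sum_x\tilde\omega^{f(x)}|x\rangle\langle x|$.

For odd prime $d\equiv2\pmod3$, identify $\mathbb F_d^3$ linearly with $\mathbb F_{d^3}$, and let $f$ be the field norm. This is a cubic form in three variables. By polarization, cubes of linear forms span the ten-dimensional space of such forms. Hence $T_f$ is a product of at most ten $T$ gates, each conjugated by a linear change of coordinates, which is Clifford. Set

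$$
\theta=\frac{D-1}{(D+2)(1+d^{-2}+d^{-4})}.
$$

For $d=3$, set $\theta=(D-1)/(D+2)$ and

$$
f(x)=x_1^3+3x_1^2x_2\equiv x_1^3-x_2^3+5(x_1+x_2)^3-5(x_1-x_2)^3\pmod 9,
$$

so that $T_f$ costs four $T$ gates.

The ensemble of Theorem 4(a) first applies a random Clifford unitary. With probability $\theta$, it then applies $T_f$, followed by a Fourier gate on each qudit on which $T_f$ acts.

# Supplemental Material

Section S1 develops the common tools, and Secs. S2–S5 prove the results of the main text. For a set $S$ of prime divisors of $d$, we write $S^c$ for its complement and $D_S=\prod_{p\in S}D_p$. The partial trace over $\mathcal H_S=\bigotimes_{p\in S}\mathcal H_p$ is $\operatorname{tr}_S$.

## S1. Auxiliary results

### A. The commutant in the Weyl basis

The operators below are those of Ref. [5], written as Weyl sums as in Ref. [12]. For prime $d$, the expansion of orbit moments through their Gram matrix is due to Ref. [4]. We rederive what we need.

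Fix a prime $p$ and a space $(\mathbb C^p)^{\otimes m}$ of dimension $q$. Its Weyl operators $W_u$, $u\in\mathbb F_p^{2m}$, satisfy $W_uW_v=\omega_p^{[u,v]}W_vW_u$, where $[\cdot,\cdot]$ is the symplectic form. For a $q^2\times q^2$ matrix $K$, called a *kernel*, put

$$
R(K)=\sum_{u,v}K(u,v)B(u,v),\qquad B(u,v)=W_uW_v^\dagger\otimes W_u^\dagger\otimes W_v .
$$

The operators $B(u,v)$ do not depend on the phases of the $W_u$. They form an orthogonal basis for the commutant of $\{W_u^{\otimes3}\}$. Let $\Sigma_p$ consist of the $2p+2$ kernels

$$
A_a(u,v)=\frac{\delta_{u,av}}q,\quad A_\infty(u,v)=\frac{\delta_{v,0}}q,\quad E_a(u,v)=\frac{\omega_p^{a[u,v]}}{q^2},\quad E_\infty(u,v)=\delta_{u,0}\delta_{v,0},
$$

where $a\in\mathbb F_p$. They have the following properties.

**(P1)** The operators $R(K)$, $K\in\Sigma_p$, span the commutant of the third Clifford tensor power. Indeed, Clifford conjugation sends $B(u,v)$ to $B(Mu,Mv)$, and every symplectic $M$ occurs. By Witt's theorem, the orbits of pairs are $(0,0)$, the $p+1$ types of nonzero dependent pairs, and the independent pairs with a given value of $[u,v]$. Their indicator functions lie in the span of $\Sigma_p$.

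**(P2)** Each $R(K)$ is the $m$th tensor power of its version for $m=1$. It has expectation 1 in the all-zero state.

**(P3)** The overlap $q^{-3}\operatorname{tr}[R(K)^\dagger R(K')]=\operatorname{tr}(K^\dagger K')$ equals 1 if $K=K'$. It equals $q^{-1}$ if one kernel is an $A$ and the other an $E$, and $q^{-2}$ otherwise.

**(P4)** The operators $R(A_\infty),R(A_0),R(A_1)$ are the swaps $(12),(13),(23)$. The identity $B(u',0)B(u,v)=\omega_p^{[u',u]}B(u'+u,v)$ gives $R(E_a)=R(A_\infty)R(A_a)$. So $E_\infty,E_0,E_1$ give the even permutations.

**(P5)** For odd $p$ and $m=1$, choose $W_{(z,h)}|x\rangle=\omega_p^{z(x+h/2)}|x+h\rangle$. For $a\in\mathbb F_p$ we have $B(av,v)=\bigotimes_{i=1}^3W_{w_iv}$ with $w=(a-1,-a,1)$. Summing over $z$ gives

$$
R(A_a)=\sum_{(y,x)\in\mathcal T_a}|y\rangle\langle x|,\qquad \mathcal T_a=\{(y,x)\in\mathbb F_p^3\times\mathbb F_p^3:\ y-x\in\mathbb F_pw,\ (y+x)\cdot w=0\}.\tag{S1}
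$$

Thus $R(A_a)$ is real symmetric and every $R(K)$, $K\in\Sigma_p$, is real. For $p=2$ this follows from (P4).

**(P6)** Let $|\delta\rangle$ be the unit vector at the label 0, and let $|j\rangle$ be the unit vector with all $q^2$ entries equal to $1/q$. Then

$$
E_0=|j\rangle\langle j|,\quad A_0=|\delta\rangle\langle j|,\quad A_\infty=|j\rangle\langle\delta|,\quad E_\infty=|\delta\rangle\langle\delta|.
$$

For $a\in\mathbb F_p^\times$, the matrix $qA_a$ rescales labels by $a$, and $qE_a=\mathcal F\,qA_a$, where $\mathcal F=qE_1$ is the symplectic Fourier transform. Since $\mathcal F^2=\mathbb I$ and $\mathcal FA_a=A_{1/a}\mathcal F$, these $2p-2$ unitaries form a group. The group fixes $|\delta\rangle+|j\rangle$ because $\mathcal F$ exchanges the two vectors. Put $\Sigma_p^*=\Sigma_p\setminus\{A_0,A_\infty,E_\infty\}$. Then

$$
K_p^*:=\sum_{K\in\Sigma_p^*}K=|j\rangle\langle j|+\frac{2p-2}{q}P,\tag{S2}
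$$

where $P$, the group average, is an orthogonal projector fixing $|\delta\rangle+|j\rangle$.

For general $d$, let $\Sigma$ and $\Sigma^*$ consist of the products $\bigotimes_pK_p$ with $K_p\in\Sigma_p$ and $K_p\in\Sigma_p^*$, respectively. We use the same labels for any number of qudits. On $n$ qudits, the Gram matrix $G_n(K,K')=\operatorname{tr}(K^\dagger K')$ is the tensor product of the matrices in (P3) with $q=D_p$.

**Lemma S1.** *Let $K=\bigotimes_pK_p$. Suppose that $\|K_p\|\le1/D_p$ for $p\in S$, and that $K_p=|l_p\rangle\langle r_p|$ with $l_p,r_p\in\{\delta,j\}$ for $p\notin S$. Let $S_l=\{p\notin S:l_p=\delta\}$ and $S_r=\{p\notin S:r_p=\delta\}$. Then, for every state $\rho$ and all operators $Y,Y'$,*

$$
\big|\operatorname{tr}[R(K)(\rho\otimes Y\otimes Y'^\dagger)]\big|\le\|\operatorname{tr}_{S_l}Y\|_2\,\|\operatorname{tr}_{S_r}Y'\|_2 .
$$

*This applies to every $K\in\Sigma$, with $S_l=S_r=\emptyset$ if $K\in\Sigma^*$.*

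*Proof.* By convexity, take $\rho=|\xi\rangle\langle\xi|$. Define $|\eta_Y\rangle=\sum_u\overline{\operatorname{tr}(W_u^\dagger Y)}\,|u\rangle\otimes W_u^\dagger|\xi\rangle$. Then

$$
\operatorname{tr}[R(K)(\rho\otimes Y\otimes Y'^\dagger)]=\langle\eta_Y|K\otimes\mathbb I|\eta_{Y'}\rangle.\tag{S3}
$$

Let $\langle l|=\bigotimes_{p\notin S}\langle l_p|$, and define $\langle r|$ likewise. The modulus of Eq. (S3) is at most $D_S^{-1}\|\langle l|\eta_Y\rangle\|\,\|\langle r|\eta_{Y'}\rangle\|$.

Expand $\operatorname{tr}_{S_l}Y=\sum_vY_v\otimes W_v$ in the Weyl operators of $\mathcal H_S$. Contraction with $\delta$ takes a partial trace, and contraction with $j$ resums a Weyl expansion. Therefore

$$
\langle l|\eta_Y\rangle=D_S\sum_v|v\rangle\otimes(\mathbb I_{S_l}\otimes Y_v^\dagger\otimes W_v^\dagger)|\xi\rangle.\tag{S4}
$$

Its squared norm is at most $D_S^2\sum_v\|Y_v\|_2^2=D_S\|\operatorname{tr}_{S_l}Y\|_2^2$. The same argument applies to $Y'$. ∎

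### B. Ensembles with a small seed

An ensemble has a *$k$-qudit seed* if its state $\phi$ is distributed as $C(|\psi\rangle\otimes|0\rangle^{\otimes(n-k)})$. Here $C$ is a uniform Clifford unitary and $\psi$ is an independent, possibly random, pure state. The next lemma is the standard stabilizer-nullity argument [13,14].

**Lemma S2.** *For $n\ge2t$, every $t$-gate ensemble has a $2t$-qudit seed. If its magic gates are diagonal, it has a $t$-qudit seed.*

*Proof.* Apply $V^\dagger$ to $|b\rangle$ gate by gate. For each $p$, track an isotropic space of labels whose Weyl operators have the current state as an eigenvector. Its initial dimension is $nm_p$, and Clifford gates preserve the dimension. Before each magic gate, keep only the labels that vanish on its qudit. This costs at most $2m_p$ dimensions. For a diagonal gate only the $X$ part must vanish, which costs at most $m_p$.

At least $(n-k)m_p$ dimensions remain, with $k=2t$ or $k=t$, respectively. A Clifford unitary maps a subspace of this dimension to the $Z$ strings on the last $n-k$ qudits, with eigenvalues 1. This unitary can be absorbed into $C$. ∎

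For an ensemble with seed $\psi$, put $Q=\mathbb E\,\phi^{\otimes3}$. By (P1) and (P2),

$$
\kappa_K:=\operatorname{tr}[QR(K)]=\mathbb E\,\langle\psi|^{\otimes3}R(K)|\psi\rangle^{\otimes3},\qquad K\in\Sigma .
$$

These numbers multiply under tensor products of independent seeds, and $|\kappa_K|\le1$ by Lemma S1. By (P1), $Q=D^{-3}\sum_Kc_KR(K)$ for any solution of $G_nc=\bar\kappa$. Hence

$$
\mathcal V(\rho,\mathfrak O)=\sum_{K\in\Sigma}c_K\operatorname{tr}[R(K)(\rho\otimes Y\otimes Y^\dagger)],\qquad Y=\mathcal M^{-1}(\mathfrak O)/D.\tag{S5}
$$

Weyl covariance gives $\mathcal M(W_u)=\lambda_uW_u$ with $\lambda_u=\mathbb E|\operatorname{tr}(\phi W_u)|^2$. By Clifford invariance, $\lambda_u=\lambda_S$ depends only on the support $S=\{p:u_p\ne0\}$. So $\lambda_S$ is the mean of $|\langle\psi,0|W_u|\psi,0\rangle|^2$ over the seed and the $\prod_{p\in S}(D_p^2-1)$ labels with support $S$.

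Let $q_p=d_p^k$ and $q_S=\prod_{p\in S}q_p$, and let $\psi_S$ be the reduced state of the seed on the factors in $S$. Keep only the labels that, for each $p\in S$, are arbitrary on the seed and a nontrivial $Z$ string on the other qudits. They contribute $q_S\operatorname{tr}\psi_S^2\prod_{p\in S}(D_p/q_p-1)$ to the sum. Since $\operatorname{tr}\psi_S^2=\operatorname{tr}\psi_{S^c}^2\ge1/q_{S^c}$, we obtain

$$
\lambda_S\ge\frac1{D_Sq_{S^c}}\prod_{p\in S}\Big(1-\frac{q_p}{D_p}\Big).\tag{S6}
$$

### C. General upper and lower bounds

Let $\zeta$ be the Riemann zeta function, and let $\sigma_n=\sum_p[(p+1)p^{-n}+p^{1-2n}]$, summed over all primes. Extending the sum to all integers $p\ge2$ gives $\sigma_4<0.3$ and $\sigma_8<0.013$.

**Lemma S3.** *If $\mathcal E$ has a $k$-qudit seed and $n\ge2k\ge4$, then*

$$
\Gamma(\mathcal E)\le\frac{\zeta(n-k)^2}{1-\sigma_n}\sum_{K\in\Sigma}|\kappa_K|.
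$$

*Proof.* By (P3), the off-diagonal entries in each column of the $p$th factor of $G_n$ sum to $(p+1)/D_p+p/D_p^2$. A Neumann series for each factor gives $\sum|c_K|\le(1-\sigma_n)^{-1}\sum|\kappa_K|$.

Equation (S6), the Euler product, and $q_p^2\le D_p$ give $(D\lambda_S)^{-1}\le\zeta(n-k)D_{S^c}^{-1/2}$. The map $\operatorname{tr}_{S'}$ annihilates a Weyl operator of support $S$ unless $S'\subseteq S^c$. On the span of the surviving operators it multiplies the 2-norm by $D_{S'}^{1/2}$. Thus $\|\operatorname{tr}_{S'}Y\|_2\le\zeta(n-k)\|\mathfrak O\|_2$ for every $S'$. Now apply Lemma S1 to each term of Eq. (S5). ∎

**Lemma S4.** *Fix $d$ and $k$. As $n\to\infty$, uniformly over ensembles with a $k$-qudit seed,*

$$
\Gamma(\mathcal E)\ge\mathbb E\sum_S\Big(\prod_{p\in S}\frac{p-1}{q_p+1}\Big)\Big(\sum_{S'\subseteq S}\operatorname{tr}\psi_{S'}^2\Big)^2-o(1)\ \ge\ \Lambda_{d,k}-o(1).\tag{S7}
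$$

*Proof.* Take $\rho=|0\rangle\langle0|$ and $\mathfrak O=\bigotimes_p(|0\rangle\langle0|_p-\mathbb I/D_p)$, so that $\|\mathfrak O\|_2\le1$. Every Weyl component of $\mathfrak O$ has full support. The corresponding eigenvalue $\lambda$ obeys Eq. (S6), and Parseval's identity gives $\lambda\le D/\prod_p(D_p^2-1)$. Hence $D\lambda\to1$.

The $p$th factor of $\operatorname{tr}[R(K)(\rho\otimes\mathfrak O\otimes\mathfrak O)]$ is the sum of $K_p(u,v)$ over nontrivial $Z$ strings $u,v$. It tends to 1 for $K_p\in\Sigma_p^*$ and vanishes otherwise. Since $G_n$ tends to the identity, Eq. (S5) gives

$$
\mathcal V(\rho,\mathfrak O)=\sum_{K\in\Sigma^*}\kappa_K+o(1).
$$

We bound this sum on the seed space. Since $\|\delta+j\|^2=2+2/q_p$, Eq. (S2) gives

$$
K_p^*\ge|j\rangle\langle j|+\frac{p-1}{q_p+1}|\delta+j\rangle\langle\delta+j|\ge0 .
$$

Tensor these inequalities and use Eq. (S3) with $\rho=Y=Y'=\psi$. This yields

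$$
\sum_{K\in\Sigma^*}\kappa_K\ge\mathbb E\sum_S\Big(\prod_{p\in S}\frac{p-1}{q_p+1}\Big)\|\langle l_S|\eta_\psi\rangle\|^2,\qquad l_S=\bigotimes_{p\in S}(\delta+j)\otimes\bigotimes_{p\notin S}j .
$$

By Eq. (S4), $\langle l_S|\eta_\psi\rangle=\sum_{S'\subseteq S}(\mathbb I_{S'}\otimes\operatorname{tr}_{S'}\psi)|\psi\rangle$. Its overlap with $|\psi\rangle$ is $\sum_{S'\subseteq S}\operatorname{tr}\psi_{S'}^2$, which proves the first inequality. This overlap is at least $\prod_{p\in S}(1+1/q_p)$, which proves the second. ∎

## S2. Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorem 1.* The ensemble factorizes over primes. Consider one factor, with $q=D_p$. All $\kappa_K$ equal 1, and each row of the Gram matrix sums to $(1+1/q)(1+p/q)$. So we may take $c_K=q^2/[(q+1)(q+p)]$. Also $\lambda_0=1$, and $\lambda_u=1/(q+1)$ for $u\ne0$. Equation (S5) becomes

$$
\mathcal V(\rho,\mathfrak O)=\operatorname{tr}\Big[R\Big(\bigotimes_p\hat K_p\Big)(\rho\otimes\mathfrak O\otimes\mathfrak O^\dagger)\Big],\qquad \hat K_p(u,v)=\frac{\sum_{K\in\Sigma_p}K(u,v)}{(q+1)(q+p)\lambda_u\lambda_v}.
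$$

If $u=0$ or $v=0$, direct substitution gives $\hat K_p(u,v)=q^{-2}$. Otherwise $\hat K_p(u,v)=\frac{q+1}{q+p}K_p^*(u,v)$. By Eq. (S2), $\hat K_p-|j\rangle\langle j|$ is therefore the compression to nonzero labels of

$$
\frac{q+1}{q+p}\,\frac{2p-2}{q}\,P-\frac{p-1}{q+p}\,|j\rangle\langle j| .
$$

This is a difference of two positive matrices, each of norm at most $(2p-2)/q$. Thus $\hat K_p=|j\rangle\langle j|+(2p-2)K_p'$ with $\|K_p'\|\le1/q$. Expanding the tensor product and applying Lemma S1 to each term gives Eq. (3). Sharpness follows from Lemma S4, since $\Lambda_{d,0}=\prod_p(2p-1)$. ∎

*Proof of Theorem 2.* Since $s^2\mid d$, the $2n$ operators $Z_i^{d/s},X_i^{d/s}$ commute and have order $s$. Label their joint eigenspaces $\mathcal K_x$ by the exponents $x\in\mathbb Z_s^{2n}$ of the eigenvalues. Weyl operators shift these labels transitively, so every $\mathcal K_x$ is nonzero.

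Clifford conjugation sends each of these generators to a Weyl operator whose $s$th power is the identity. Such an operator is a product of the generators and a power of $\omega_s$. Hence a Clifford unitary permutes the spaces $\mathcal K_x$ by an invertible affine map. A single-qudit gate can change only the two coordinates of $x$ belonging to its qudit. By induction, for each circuit $U$ there are an invertible matrix $M$, a vector $c$, and a subgroup $H$ with $|H|\le s^{2t}$ such that

$$
U\mathcal K_x\subseteq\bigoplus_{h\in H}\mathcal K_{Mx+c+h}\qquad\text{for all }x .
$$

Fix unit vectors $\xi_x\in\mathcal K_x$. Let $H_0$ be the subgroup of labels with vanishing $Z$ coordinates, so $|H_0|=s^n$. Every $|b\rangle$ is an eigenvector of all the $Z_i^{d/s}$. Therefore $\langle b|U|\xi_0\rangle$ and $\langle b|U|\xi_x\rangle$ can both be nonzero only if $Mx\in H+H_0$.

For each $U$, this condition holds for at most a fraction $(s^{n+2t}-1)/(s^{2n}-1)\le s^{2t-n}$ of the nonzero $x$. So for some $x\ne0$ it defines an event $\Omega$, depending only on $U$, of probability at most $s^{2t-n}$.

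Take $\mathfrak O=|\xi_0\rangle\langle\xi_x|+|\xi_x\rangle\langle\xi_0|$. The states $(\xi_0\pm\xi_x)/\sqrt2$ have expectations $\pm1$, and their outcome distributions agree outside $\Omega$. For any unbiased estimator $\hat o$, the Cauchy–Schwarz inequality gives

$$
2=\mathbb E_+[\hat o\,1_\Omega]-\mathbb E_-[\hat o\,1_\Omega]\le2\Big(s^{2t-n}\max_\pm\mathbb E_\pm|\hat o|^2\Big)^{1/2}.
$$

This proves the theorem. ∎

*Proof of Proposition 1.* The ensemble has a one-qudit seed. This is immediate if $V$ acts on one qudit, and it follows from Lemma S2 if the gate is diagonal. For prime $d$, both purities in Eq. (S7) equal 1. The middle expression is then $1+4(d-1)/(d+1)-o(1)$. ∎

## S3. Proof of Theorem 3

### A. The second moment for prime $d$

Let $d$ be an odd prime. By (P4) and (P5), $\kappa_{A_a}=\kappa_{E_a}=:\kappa_a$ is real, and $\kappa_0=\kappa_1=\kappa_\infty=1$. Let $\sum'$ denote summation over the other $d-2$ values of $a$. Substitution into (P3) shows that $G_nc=\kappa$ is solved by

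$$
c_{A_a}=c_{E_a}=\frac{\kappa_a-\mu}{1-D^{-2}},\qquad \mu=\frac{3+\sum'_a\kappa_a}{D+d}.\tag{S8}
$$

Parseval's identity gives $\lambda_u=1/(D+1)$ for $u\neq0$. So, for traceless $\mathfrak O$, Eq. (S5) reads

$$
\begin{aligned}
\mathcal V(\rho,\mathfrak O)=\frac{D+1}{D-1}\Big\{&(1-\mu)\big(\|\mathfrak O\|_2^2+\operatorname{tr}[\rho(\mathfrak O\mathfrak O^\dagger+\mathfrak O^\dagger\mathfrak O)]\big)\\
&+{\sum_a}'(\kappa_a-\mu)\operatorname{tr}[R(A_a+E_a)(\rho\otimes\mathfrak O\otimes\mathfrak O^\dagger)]\Big\}.
\end{aligned}\tag{S9}
$$

By Lemma S1, each trace in the second line has modulus at most $2\|\mathfrak O\|_2^2$.

### B. A counting lemma

The seed of $\mathcal B(J,\dots,J)$ is the $t$th tensor power of $d^{-1/2}\sum_x|x^*,x\rangle$. With $*$ acting entrywise, Eq. (S1) gives

$$
\kappa_a=(N_a/d^3)^t,\qquad N_a=\#\{(y,x)\in\mathcal T_a:(y^*,x^*)\in\mathcal T_a\}.
$$

**Lemma S5.** *Let $d\ge5$ be prime. Set $\chi=1$ if $d\equiv1\pmod3$ and $\chi=0$ otherwise. For $a\notin\{0,1,\infty\}$,*

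$$
d\le N_a\le(4+2\chi)d,\qquad {\sum_a}'N_a\le(d-2)\big[d+2\chi(d-1)\big]+9(d-1).
$$

*Proof.* The space $\mathcal T_a$ contains $(\mathbf 1,\mathbf 1)$, where $\mathbf 1=(1,1,1)$. Its $d$ multiples are always counted, so $N_a\ge d$. Any two elements of $\mathcal T_a$ satisfy $y\cdot y'=x\cdot x'$, because

$$
2(y\cdot y'-x\cdot x')=(y+x)\cdot(y'-x')+(y-x)\cdot(y'+x')=0 .
$$

Let $(y,x)$ be a counted pair, and apply this identity to $(\mathbf 1,\mathbf 1)$, $(y,x)$, and $(y^*,x^*)$. The elementary symmetric polynomials $e_1,e_2$ then agree on $x$ and $y$, and they also agree on $x^*$ and $y^*$. Moreover $x\cdot x^*=y\cdot y^*$, so $x$ and $y$ have equally many zero entries.

*Case 1: $e_3(x)\ne e_3(y)$.* Then neither vector has a zero entry. We have $e_1(x^*)=e_2(x)/e_3(x)$ and $e_2(x^*)=e_1(x)/e_3(x)$, and likewise for $y$. This forces $e_1(x)=e_2(x)=0$. The entries of $x$ are thus the three distinct cube roots of $e_3(x)$, which requires $\chi=1$ and leaves $2(d-1)$ choices of $x$.

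If $w\cdot w\ne0$, then $x$ determines $y$ by Eq. (S1). If $w\cdot w=0$, then Eq. (S1) forces $x\cdot w=x^*\cdot w=0$. In that case $x$ lies in $\{\mathbf 1,w\}^\perp=\mathbb F_dw$, which contradicts $x\cdot x^*=3$. So Case 1 contributes at most $2\chi(d-1)$ pairs for each $a$.

*Case 2: $e_3(x)=e_3(y)$ and $x$ is not a multiple of $\mathbf 1$.* Then $y=\pi x$ for a permutation $\pi$. By (P3) and (P4), the subspace $\{z:(\pi z,z)\in\mathcal T_a\}$ has $d$ elements if $\pi$ is odd and $d^2$ elements if $\pi$ is even. It contains $\mathbf 1$, $x$, and $x^*$, so $\pi$ must be even. The entries of $x$ are distinct, since otherwise $\pi$ could be chosen odd.

It follows that $x^*=\alpha x+\beta\mathbf 1$ for some $\alpha,\beta$. Every nonzero entry of $x$ is then a root of $\alpha z^2+\beta z-1$, which has at most two roots. Hence one entry is zero, $\beta=0$, and $x$ is a rearrangement of $(0,z,-z)$.

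There are $3(d-1)$ such vectors and three even permutations. Distinct spaces $\mathcal T_a$ share only the multiples of $(\mathbf 1,\mathbf 1)$, by (P3). So Case 2 contributes at most $9(d-1)$ pairs over all $a$. For fixed $a$ and $\pi$, the vectors with zero sum in the plane above form a line, so each $a$ receives at most $3(d-1)$ pairs.

Adding the contributions proves the lemma. ∎

*Proof of Theorem 3.* By Lemma S5, $\sum'N_a\le d^2+7d$ if $\chi=0$, and $\sum'N_a\le3d^2+d$ if $\chi=1$. Together with the bounds on each $N_a$, this gives

$$
\kappa_a\ge d^{-2t},\qquad 2{\sum_a}'\kappa_a\le\varepsilon_{d,t}<1 .
$$

Since $D\ge d^{2t+1}$, we have

$$
\frac2{D+1}\le\frac3{D+d}\le\mu\le\frac4D\le d^{-2t}.
$$

As $\kappa_a\le1$, it follows that $0\le\frac{D+1}{D-1}(\kappa_a-\mu)\le\kappa_a$ for every $a$, including $a=0,1,\infty$. Inserting these bounds into Eq. (S9) proves Eq. (4). Finally, $\varepsilon_{d,1}<7/d$. ∎

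## S4. Proof of Theorem 4

### A. Exact 3-designs

When $T_f$ is applied, the seed has amplitudes proportional to $\tilde\omega^{-f(x)}$. Complex conjugation of the seed does not change $\kappa_a$, so we may use $\psi(x)\propto\tilde\omega^{f(x)}$. Let $a\notin\{0,1,\infty\}$.

*The case $d\equiv2\pmod3$.* Put $w'=(w_2,-w_1,0)$, so that $\mathbf 1$ and $w'$ span $w^\perp$. On three qudits, the pairs in Eq. (S1) are parametrized by $g,e,h\in\mathbb F_d^3$ through

$$
y_i=g+w_i'e+w_ih,\qquad x_i=g+w_i'e-w_ih\qquad(i=1,2,3).
$$

Let $\tau=w_1w_2w_3\ne0$, and let $f(\cdot,\cdot,\cdot)$ be the symmetric trilinear form with $f(x,x,x)=f(x)$. We have $\sum w_i=\sum w_iw_i'=0$, $\sum w_iw_i'^2=-\tau$, and $\sum w_i^3=3\tau$. Therefore

$$
\sum_i[f(y_i)-f(x_i)]=6\tau\,[f(h)-f(e,e,h)].
$$

Since $-3$ is not a square in $\mathbb F_d$, there is $\iota\in\mathbb F_{d^2}\setminus\mathbb F_d$ with $\iota^2=-1/3$. The last expression equals $3\tau\operatorname{Tr}f(h+\iota e)$, where $\operatorname{Tr}$ is the trace from $\mathbb F_{d^2}$ to $\mathbb F_d$. Hence

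$$
\kappa_a(\psi)=d^{-6}\sum_{z\in\mathbb F_{d^2}^3}\omega_d^{-3\tau\operatorname{Tr}f(z)} .
$$

Now $\mathbb F_{d^3}\otimes_{\mathbb F_d}\mathbb F_{d^2}=\mathbb F_{d^6}$. So over $\mathbb F_{d^2}$ the form $f$ is the norm of $\mathbb F_{d^6}/\mathbb F_{d^2}$. It takes the value 0 once and every other value $d^4+d^2+1$ times. This gives

$$
\kappa_a(\psi)=d^{-6}\big[1-(d^4+d^2+1)\big]=-d^{-2}-d^{-4}.
$$

*The case $d=3$.* Here $a=2$ and $w=\mathbf 1$. Equation (S1) gives

$$
\kappa_2(\psi)=\sum_e\Big|\sum_g\psi(g)\psi(g+e)\psi(g-e)\Big|^2,\qquad g,e\in\mathbb F_3^2 .
$$

Direct expansion shows that

$$
f(g)+f(g+e)+f(g-e)\equiv3\,(g_1^3+2g_1e_1^2+2e_1^2g_2+4g_1e_1e_2)\pmod9 .
$$

If $e_1\ne0$, the sum over $g_2$ vanishes. If $e_1=0$, the sum over $g_1$ vanishes. So $\kappa_2(\psi)=0$.

*Proof of part (a).* The stabilizer seed has $\kappa_a=1$. In both cases, the choice of $\theta$ gives the mixed ensemble

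$$
\kappa_a=1-\theta\,[1-\kappa_a(\psi)]=\frac3{D+2}\qquad(a\notin\{0,1,\infty\}).
$$

Then $\mu=3/(D+2)$ in Eq. (S8). The six permutations have equal coefficients, and all other coefficients vanish. So $Q$ is proportional to the symmetric projector, which is the 3-design property. The shadow norm bound follows from Eq. (S9). ∎

### B. The obstruction

*Proof of part (b).* Consider any $t$-gate ensemble. Draw a state $\phi'$ from the distribution of $\phi$, and set $\rho=\phi'$ and $\mathfrak O=\phi'-\mathbb I/D$. By Lemma S1, replacing $\mathfrak O$ with $\phi'$ on the right of Eq. (S9) changes each term by $\mathcal O(D^{-1/2})$. Also $\mu\to0$. Averaging over $\phi'$ gives, uniformly in the ensemble,

$$
\Gamma(\mathcal E)\ge3+2{\sum_a}'\kappa_a^2-o(1).\tag{S10}
$$

Thus $\gamma(d,t)\ge3$.

Now let $d\equiv1\pmod3$, and let $\nu\in\mathbb F_d$ be a primitive cube root of unity. Choose $a=-\nu^2$, so that $w=(\nu,\nu^2,1)$ and $w^\perp$ is spanned by $\mathbf 1$ and $w$. For a $k$-qudit state $\psi$, Eq. (S1) gives

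$$
\kappa_a(\psi)=\sum_{g\in\mathbb F_d^k}|F_g(\psi)|^2,\qquad F_g(\psi)=\sum_{e\in\mathbb F_d^k}\psi(g+e)\psi(g+\nu e)\psi(g+\nu^2e).
$$

The $F_g$ are $d^k$ cubic forms with integer coefficients in the $d^k$ amplitudes. For $e\ne0$, the terms indexed by $e,\nu e,\nu^2e$ coincide. Hence $F_g\equiv\psi(g)^3\pmod3$ as polynomials.

We use the following standard fact [15]. The resultant of $N$ cubic forms in $N$ variables is an integer polynomial in their coefficients. It vanishes exactly when the forms have a common nonzero complex root, and it equals 1 for the forms $x_1^3,\dots,x_N^3$.

The resultant of the $F_g$ is therefore congruent to 1 modulo 3, and in particular it is nonzero. So $\kappa_a(\psi)>0$ for every unit vector $\psi$. By compactness, $\kappa_a(\psi)\ge\beta_{d,k}$ for some $\beta_{d,k}>0$. By Lemma S2, every $t$-gate ensemble has $\kappa_a\ge\beta_{d,2t}$, and Eq. (S10) gives $\gamma(d,t)\ge3+2\beta_{d,2t}^2>3$. ∎

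## S5. Proof of Theorem 5

The lower bound follows from Lemmas S2 and S4. For the upper bounds, let $h_K$ be the value of $\kappa_K$ for the random two-qudit seed $(L_1^\dagger\otimes\mathbb I)|\Phi\rangle$. With $t$ independent gates, $\kappa_K=h_K^t$. We show that

$$
\sum_{K\in\Sigma}|h_K|\le17\,\Lambda_{d,2},\qquad \sum_{K\in\Sigma}|h_K|^2\le18.4.\tag{S11}
$$

For $d\le5$, both inequalities follow from $|h_K|\le1$ and $|\Sigma|\le12$. So assume $d\ge6$.

Let $r$ be the single-qudit version of $R(K)$, which is real by (P5). Then

$$
h_K=d^{-3}\,\mathbb E\operatorname{tr}\big[r^\dagger L_1^{\otimes3}\,r\,(L_1^\dagger)^{\otimes3}\big].
$$

Twirling by a unitary 3-design is the orthogonal projection onto the span of the six permutations, which we identify with elements of $\Sigma$ by (P4). Hence $h_K=g^{\mathsf T}H^{-1}g\ge0$, where $g_\pi=G_1(\pi,K)\ge0$ and $H$ is the restriction of $G_1$ to permutations.

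The entry $H(\pi,\pi')$ equals $1$, $d^{-1}$, or $d^{-2}$ according to whether $\pi^{-1}\pi'$ is the identity, a transposition, or a 3-cycle. The corresponding entries of $H^{-1}$ are $d^2(d^2-2)$, $-d^3$, and $2d^2$, each divided by $(d^2-1)(d^2-4)$. Drop the negative entries, and use $2g_\pi g_{\pi'}\le g_\pi^2+g_{\pi'}^2$ and $g_\pi^2=G_2(\pi,K)$. This gives

$$
0\le h_K\le\frac{d^2(d^2+2)}{(d^2-1)(d^2-4)}\sum_\pi G_2(\pi,K)\le1.222\sum_\pi G_2(\pi,K).\tag{S12}
$$

*One gate.* Put $q_p=d_p^2\ge p^2$. By (P3), each row of $G_2$ sums to

$$
\prod_p\Big(1+\frac{p+1}{q_p}+\frac p{q_p^2}\Big)\le\Lambda_{d,2}\prod_p\Big(1+\frac1{q_p}\Big)^2\le\frac{\zeta(2)^2}{\zeta(4)^2}\,\Lambda_{d,2}<2.31\,\Lambda_{d,2}.
$$

Since $6\times1.222\times2.31<17$, the first bound in Eq. (S11) follows.

*Two gates.* Equation (S12) gives $\sum_Kh_K^2\le1.222^2\sum_{\pi,\pi'}(G_2^2)(\pi,\pi')$, where $G_2^2$ is the matrix square. Its entries are products over primes.

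For $\pi=\pi'$, the $p$th factor is $1+(p+1)/q_p^2+p/q_p^4$, so the product is at most $e^{\sigma_4}<1.35$. For $\pi\ne\pi'$, the $p$th factor is

$$
\frac2{q_p}\Big(1+\frac p{q_p^2}\Big)\qquad\text{or}\qquad\frac{p+3}{q_p^2}+\frac{p-1}{q_p^4}
$$

for opposite or equal parities, respectively. Both are at most $9/(4q_p)<1$. The product is at most $\frac9{16}\cdot\frac14=\frac9{64}$ if $d$ has at least two prime divisors. It is at most $9/196$ if $d\ge7$ is a prime power. Therefore

$$
\sum_Kh_K^2\le1.222^2\,\Big(6\times1.35+30\times\frac9{64}\Big)<18.4,
$$

which completes the proof of Eq. (S11).

Finally, apply Lemma S3 with $k=2$, $n\ge4$ and with $k=4$, $n\ge8$:

$$
\Gamma(\mathcal B(L_1))\le\frac{17\,\zeta(2)^2}{0.7}\,\Lambda_{d,2}<66\,\Lambda_{d,2},\qquad \Gamma(\mathcal B(L_1,L_2))\le\frac{18.4\,\zeta(4)^2}{0.987}<22 .
$$

This proves Theorem 5. ∎
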